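\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Ort}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\loc}{loc}

\begin{document}
\begin{center}
{\Large Recovery of representation orbits of compact Lie groups\\ from an optimal number of points}
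\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
We determine how many points are needed to recover an $l$-dimensional orbit of an unknown compact connected Lie group acting linearly on $\R^n$. For orthogonal representations, $n+(l+1)^2$ random points lie on no other orbit of dimension at most $l$, whatever the groups and the weights. If the points come instead from an $l$-dimensional analytic manifold that is not part of such an orbit, they lie on none. For arbitrary representations the same holds with $n(l+2)$ points. Both bounds are optimal up to constant factors. For each individual orthogonal orbit that spans $\R^n$ and is not a sphere, we compute the threshold within a factor of three in terms of the larger orbits that contain it. With noise, $nl$ points are necessary and sufficient, up to logarithmic factors, to locate the orbit at the scale of the noise. No tangent space, reach or spectral gap is involved. Connectedness is essential: orbits of finite groups may require order $n^2$ points. The results concern sample size, and our estimators are not computationally efficient.

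\paragraph{Keywords.} Linear actions of Lie groups $\cdot$ Geometric inference $\cdot$ Sample complexity $\cdot$ Real algebraic geometry

\paragraph{MSC2020 codes.} 62R30 $\cdot$ 22E70 $\cdot$ 14P10 $\cdot$ 68Q32

\section{Introduction}

Much of the appeal of symmetry, in the sciences as in learning, is a matter of economy: whoever knows the group needs a single point to know the whole orbit. When the group is unknown, it has to be paid for in data, and it is no longer clear that anything is saved. An arbitrary manifold of dimension $l$ can only be learned from a sample that covers it, and the size of such a sample is exponential in $l$. We ask how far this number drops when the manifold is known to be an orbit, while the group and its representation remain unknown.

The setting is that of Ennes and Tinarrage \cite{ET}. Their algorithm \texttt{LieDetect} takes a point cloud near an orbit of a compact group in $\R^n$, estimates tangent spaces, applies the \texttt{LiePCA} operator of Cahill, Mixon and Parshall \cite{CMP}, and rounds the result to a representation. Their guarantee requires a sample that is already close to the orbit in Wasserstein distance. It gives an error of order $N^{-1/(4l(l+3))}$ from $N$ points \cite[Sec.~5.4]{ET}, with constants that depend on the reach, the volume, a spectral gap and a rigidity constant. The following examples show how much room this leaves.

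\begin{example}[A known small group, Section \ref{sec:interp}]
In \cite{ET}, orbits of $\SU(2)$ in $\R^{11}$ are recovered from several thousand points. We show that $27$ exact random points single out such an orbit among all orthogonal orbits of dimension at most three, of all compact connected groups.
\end{example}

\begin{example}[The linear orbit hypothesis, Section \ref{sec:apps}]
A good fit is evidence of symmetry only if orbits cannot be bent through arbitrary data. In \cite{ET} the fit is judged with an empirical threshold, and rigorous tests are left for future work. We show that no orbit of dimension one passes through $3n$ random points of a connected analytic curve, unless it contains the curve.
\end{example}

\begin{example}[Fewer points than dimensions, Section \ref{sec:apps}]
The weights of an orthonormalized orbit of $\SO(2)$ are determined, up to orbit-equivalence, by four random points. This holds in every dimension and for arbitrarily large weights.
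\end{example}

\paragraph{Our contributions and related work.}
The table gives the number of points needed for an orbit of dimension $l$ in $\R^n$. The lower bounds are for the worst orbit, except in the third row, and are proved in Section \ref{sec:lower} for $2\le l\le n-2$.

\begin{center}
\begin{tabular}{||l|c|c|c||}\hline
Setting & Sufficient & Necessary & Result\\\hline
Exact data, orthogonal & $n+(l+1)^2$ & $\max(n-l-1,\ l^2/4)$ & Th.~\ref{th:main}\\
Exact data, linear & $n(l+2)$ & $l(n-l-1)$ & Th.~\ref{th:main}\\
Exact data, a given orthogonal $\O$ & $\tau(\O)+n$ & $\tau(\O)$ & Th.~\ref{th:tau}\\
Noisy data, linear (up to logarithms) & $nl$ & $l(n-l-1)$ & Th.~\ref{th:noise}\\\hline
\end{tabular}
\end{center}

The invariant $\tau(\O)$, defined in Equation \eqref{eq:tau}, is large only if $\O$ has small codimension in a much more symmetric orbit. The third row says that this is the only obstruction to recovery.

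An orbit depends on order $n^2$ parameters, most of which describe its position. Parameter counting, as in Sontag's theorem on analytic families \cite{Sontag}, therefore gives a quadratic bound, because each point is only guaranteed to impose one condition on a competing orbit. Our point is that the position costs far less than its number of parameters.

The closest earlier result on sample size is in \cite[Sec.~3]{CMP}, where each point comes with its exact tangent space. There, a ratio of codimensions is shown to be a lower bound for \texttt{LiePCA}, and to be attained for subspaces and most quadrics. Our invariant $\tau$ is a maximum of similar ratios, but we observe only the points and treat every orbit. For finite groups, Mixon and Vose \cite{MV} and Bodmann and Sabnam \cite{BS} study the recovery of a group from complete orbits. For manifolds without symmetry, see the minimax rates of \cite{AL}.

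We do not give a polynomial-time algorithm, so these results do not replace \texttt{LieDetect} in practice. They say what any algorithm can hope to achieve.

\paragraph{Technical aspects.}
For exact data we measure information by transcendence degree, as is done in the theory of generic rigidity \cite{GHT}. The main idea is that a competing orbit must reproduce the Gram matrix of the sample. After a few anchor points are fixed, two further generic points force the correspondence between the two orbits to be linear. The estimator of Theorem \ref{th:tau} borrows the model-theoretic idea of recovering a variety from independent generic points \cite{Pillay}. What we add is that this process can stall only at a larger orbit. For noisy data we adapt the compression schemes of Ashtiani et al.~\cite{Ashtiani} and the selection rule of Yatracos \cite{Yatracos}.

\paragraph{Outline.}
Section \ref{sec:prelim} collects background, and Section \ref{sec:est} defines the estimators. They are analyzed in Section \ref{sec:guarantees} and shown to be optimal in Section \ref{sec:lower}. Section \ref{sec:apps} contains two applications.

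\section{Preliminaries}\label{sec:prelim}

Throughout, $1\le l<n$, matrices carry the Frobenius norm, and $C$ denotes absolute constants.

\subsection{Orbits}\label{sec:orbits}

By an \emph{orbit} we mean a set $Gv\subset\R^n$, where $G\subset\GL_n(\R)$ is a compact connected group. It is \emph{orthogonal} if $G$ can be taken in $\SO(n)$. Its uniform measure $\mu_\O$ is the pushforward of the Haar measure.

Compact linear groups and their orbits are real algebraic sets \cite[Ch.~3]{OV}. An orbit is irreducible, being a connected analytic manifold. A compact Lie group has only countably many conjugacy classes of closed subgroups \cite{Palais}. We fix a countable set $\mathcal G$ of representatives for the closed connected subgroups of $\Ort(n)$. Every orbit can then be written
\begin{equation}\label{eq:form}
A\,Gv,\qquad G\in\mathcal G,\quad v\in\R^n,\quad A\in\GL_n(\R),
\end{equation}
with $A\in\Ort(n)$ if the orbit is orthogonal. If an orthogonal orbit of dimension $l$ spans $\R^n$, its stabilizer in $\Ort(n)$ acts faithfully on it by isometries. Hence this stabilizer has dimension at most $l(l+1)/2$.

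The next notions are needed only for noisy data. An orbit has \emph{weights at most $\omega$}, where $\omega\ge1$, if it is generated by an almost-faithful representation of $T^c\times G'$ on its linear span, where $G'$ is compact and simply connected and the weights of $T^c$ have entries in $[-\omega,\omega]$. No condition is put on $G'$. An orthogonal orbit in $\R^{n'}$ is \emph{normalized} if $\int yy^\top d\mu=I/n'$. It then lies in the unit sphere. If $\O$ lies in the unit ball and spans a subspace of dimension $n'$, then whitening its second moment gives
\begin{equation}\label{eq:white}
\O=A\O_0,\qquad \O_0\subset\R^{n'}\text{ normalized},\qquad \|A\|\le\sqrt n .
\end{equation}
This is the orthonormalization of \cite[Sec.~5.1]{ET}.

\begin{lemma}\label{lem:catalogue}
Let $0<\epsilon<1$. There is a finite set $\mathcal S$ of normalized orbits of dimension at most $l$, in spaces of dimension at most $n$, with the following properties.
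\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\log|\mathcal S|\le Cnl\log(2n\omega/\epsilon)$.
\item Each member has an $\epsilon$-net whose cardinality has logarithm at most $Cl\log(2n\omega/\epsilon)$.
\item Every normalized orbit in $\R^{n'}$, $n'\le n$, of dimension at most $l$ and weights at most $\omega$ is congruent to some $Gv$, where $Gv'\in\mathcal S$ and $\|v-v'\|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
A maximal torus of $T^c\times G'$ acts almost faithfully on the orbit, hence almost freely at some point. So the rank is at most $l$, which leaves at most $C^l$ groups. Choose a basis of the Cartan subalgebra made of the generators of $T^c$ and the simple coroots. A coroot has integer eigenvalues smaller than $n$ in absolute value. Thus all weights have coordinates at most $n\omega$, and each group has at most $n(2n\omega+1)^{nl}$ relevant representations. For each of them, take an $\epsilon$-net of the set of vectors whose orbit is normalized and of dimension at most $l$. It has at most $(3/\epsilon)^n$ points. This gives (i) and (iii).

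In the bi-invariant metric given by the Frobenius norm, $G$ has diameter at most $D=2\pi l n^{3/2}\omega$, since every element is conjugate into the maximal torus. The quotient $G/G_{v'}$ has nonnegative curvature, diameter at most $D$ and dimension at most $l$. By the Bishop--Gromov inequality it has an $\epsilon$-net with at most $(2D/\epsilon)^l$ points. The orbit map is $1$-Lipschitz, and (ii) follows.
\end{proof}

\subsection{Generic points}

All fields below are countable subfields of $\R$. We write $\overline F$ for the field of real numbers that are algebraic over $F$. A semialgebraic set is \emph{defined over $F$} if it can be described with coefficients in $\overline F$. We fix a field $k_0$ over which all groups of $\mathcal G$ are defined, and assume that every field contains $k_0$. For a tuple $a$ of real numbers, $\td(a/F)$ is the transcendence degree of $F(a)$ over $F$. We use the following standard facts \cite{BCR}.

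\begin{itemize}[itemsep=1pt]
\item We have $\td(a,b/F)=\td(a/F)+\td(b/F(a))$. If $a$ lies in a semialgebraic set $Z$ defined over $F$, then $\td(a/F)\le\dim Z$.
\item The \emph{locus} $\loc(a/F)$, the smallest real algebraic set defined over $F$ that contains $a$, is irreducible of dimension $\td(a/F)$.
\item Products of irreducible algebraic sets are irreducible, and a proper algebraic subset of an irreducible one has smaller dimension.
\item Being defined over $F$ is preserved by first-order constructions, by Zariski closure and by passing to connected components. A point defined over $F$ has coordinates in $\overline F$.
\end{itemize}

A point $a$ of an irreducible algebraic set $Z$ defined over $F$ is \emph{generic over $F$} if $\td(a/F)=\dim Z$. Equivalently, every algebraic set defined over $F$ that contains $a$ contains $Z$. Generic points exist because $F$ is countable. A tuple of points of $Z$ is called generic if it is a generic point of the corresponding power of $Z$.

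The following lemma says that $p$ parameters can spoil at most $p$ points of a generic tuple.

\begin{lemma}\label{lem:select}
Let $(x_j)_{j\in J}$ be a tuple of points of $Z$, generic over $F$, and let $t$ be a tuple with $\td(t/F)\le p$. Then there is $J'\subset J$ with $|J'|\ge|J|-p$ such that $(x_j)_{j\in J'}$ is generic over $F(t)$.
\end{lemma}

\begin{proof}
Order $J$ and put $\delta_j=\dim Z-\td(x_j/F(t,x_{<j}))$. These are nonnegative integers. Their sum is $|J|\dim Z-\td(x_J/F(t))$, which is at most $p$ by additivity. Take $J'=\{j\mid\delta_j=0\}$.
\end{proof}

\section{Description of the estimators}\label{sec:est}

\subsection{Exact data}

\begin{center}\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Model.} Let $\man\subset\R^n$ be a connected real-analytic submanifold of dimension $l$. The points of $X=\{x_1,\dots,x_N\}$ are drawn independently from an arbitrary probability density on $\man$.
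\end{minipage}}\end{center}

The manifold may be an orbit, a small open piece of one, or have no symmetry at all. We consider two estimators.

The \emph{interpolation estimator} knows $l$. It returns any orbit of dimension at most $l$ that contains $X$, and rejects if there is none. In its orthogonal version, only orthogonal orbits are allowed.

The \emph{locus estimator} has no parameter. It draws a Haar-random $R\in\SO(n)$ and returns
\begin{equation}\label{eq:locus}
\widehat\O=R^{-1}\loc\big(Rx_N\,/\,k_0(Rx_1,\dots,Rx_{N-1})\big).
\end{equation}
This rule is measurable. Indeed, the rotated sample has only countably many possible loci over $k_0$, and the output is obtained from a component of a fiber of that locus.

\subsection{Noisy data}\label{sec:steps}

For $r\in(0,\infty]$, let $\W^{r}$ be the $1$-Wasserstein distance for the truncated metric $\min(\|x-y\|,r)$. Thus $\W^\infty=\W_1$. The inequality $\W^r\le\beta r$ implies that all but a fraction $\beta$ of the mass can be matched within distance $r$.

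The third estimator takes $l$, $\omega$, $r$ and a noise level $\eta\in(0,1]$. Put $\epsilon=\eta/(8n)$ and $N_1=\lceil 50n\log 2n\rceil$.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item \textbf{Labels.} List all pairs made of an orbit $\O_0\in\mathcal S$ from Lemma \ref{lem:catalogue} and a tuple $(y_1,\dots,y_{N_1})$ of points of its $\epsilon$-net.
\item \textbf{Regression.} For each pair, take a matrix $\widehat A$ that minimizes $\sum_{i\le N_1}\|x_i-\widehat Ay_i\|^2$, and perturb it by at most $\eta$ to make it injective. Then $\widehat A\O_0$ is an orbit. Let $\mu_1,\dots,\mu_K$ be the uniform measures of these candidates.
\item \textbf{Selection.} For all $b,c$, choose by Kantorovich duality a function $f_{bc}$, $1$-Lipschitz for the truncated metric, with $\int f_{bc}\,d(\mu_b-\mu_c)=\W^r(\mu_b,\mu_c)$. Let $\mu'$ be the empirical measure of the remaining $N-N_1$ points. Return the candidate $a$ that minimizes $\max_{b,c}|\int f_{bc}\,d(\mu_a-\mu')|$.
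\end{enumerate}

\section{Theoretical guarantees}\label{sec:guarantees}

\subsection{Analysis of interpolation}\label{sec:interp}

Let $Y$ be the Zariski closure of $\man$, let $m\ge l$ be its dimension, and let $V$ be its linear span. A polynomial that does not vanish identically on $\man$ vanishes only on a null subset of it. In particular $Y$ is irreducible. Choose a nonsingular point $z_0\in Y$, with tangent space $T\subset V$ of dimension $m$, and a field $k$ over which $Y$ and $T$ are defined.

There are only countably many polynomials with coefficients in $\overline{k(x_{<j})}$. Hence, almost surely,
\begin{equation}\label{eq:generic}
(x_1,\dots,x_N)\in Y^N\text{ is generic over }k.
\end{equation}
This is the only use of randomness. From now on we assume \eqref{eq:generic}, and competing orbits may depend on the sample in any way. We put $s=\min(m,l+1)$ and call $x_1,\dots,x_s$ the \emph{anchors}.

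\begin{lemma}\label{lem:anchors}
Let $\pi(z)=(\langle z,x_1\rangle,\dots,\langle z,x_s\rangle)$. If $x\in Y$ is generic over a field $F\supset k(x_1,\dots,x_s)$, then $\td(\pi(x)/F)=s$.
\end{lemma}

\begin{proof}
The orthogonal projections of the points of $Y$ on $T$ span $T$. Since the anchors are generic and $s\le m$, their projections are linearly independent. So $\pi|_Y$ is a submersion at $z_0$, and $\pi(Y)$ contains an open subset of $\R^s$. A polynomial over $F$ that vanishes at $\pi(x)$ vanishes on $\pi(Y)$ by genericity, hence is zero.
\end{proof}

The next lemma is the core of the argument. It turns an equality of Gram matrices into an isometry of the underlying sets.

\begin{lemma}\label{lem:two}
Let $\O_0$ be an orbit of dimension at most $l$, and let $y_1,\dots,y_N\in\O_0$ satisfy $\langle y_i,y_j\rangle=\langle x_i,x_j\rangle$ for all $i,j$. Put $F=k(x_1,\dots,x_s,y_1,\dots,y_s)$. Suppose that $\O_0$ is defined over $F$ and that $(x_j)_{j\in J}$ is generic over $F$.
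\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $|J|\ge1$, then $m=l$.
\item If $|J|\ge2$, there is a linear isometry $L\colon V\to\R^n$ with $LY=\O_0$ and $Lx_j=y_j$ for all $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in J$, the coordinates of $\pi(x_j)$ are the numbers $\langle y_j,y_i\rangle$ with $i\le s$. They belong to $F(y_j)$. By Lemma \ref{lem:anchors},
\[
s=\td(\pi(x_j)/F)\le\td(y_j/F)\le\dim\O_0\le l .
\]
As $m\ge l$, this forces $m=s=l$, which proves (i). All the inequalities are then equalities. Thus $y_j$ is generic in $\O_0$ over $F$, and it is algebraic over $F(\pi(x_j))\subset F(x_j)$.

Let $Z_j=\loc((x_j,y_j)/F)\subset Y\times\O_0$. This set is irreducible of dimension $l$. Its projections are Zariski dense in $Y$ and in $\O_0$, because their closures are defined over $F$ and contain generic points.

Take distinct $i,j\in J$. The tuple $(x_i,y_i,x_j,y_j)$ has transcendence degree $2l$ over $F$, so it is generic in $Z_i\times Z_j$. The single equation $\langle x_i,x_j\rangle=\langle y_i,y_j\rangle$ therefore extends to
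\begin{equation}\label{eq:bilinear}
\langle x,x'\rangle=\langle y,y'\rangle\qquad\text{for all }(x,y)\in Z_i,\ (x',y')\in Z_j .
\end{equation}
By bilinearity, Equation \eqref{eq:bilinear} also holds on the linear spans $E_i$ and $E_j$ of $Z_i$ and $Z_j$.

Let $V'$ be the span of $\O_0$. Both $E_i$ and $E_j$ project onto $V$ and onto $V'$. If $(0,y)\in E_i$, then \eqref{eq:bilinear} shows that $y$ is orthogonal to $V'$, so $y=0$. In the same way, $(x,0)\in E_i$ implies $x=0$. Hence $E_i$ is the graph of an isomorphism $L_i\colon V\to V'$. By density of the projections, $L_iY=\O_0$. The same holds for $j$.

Equation \eqref{eq:bilinear} now reads $L_j^{-1}=L_i^\top$. So the positive definite map $L_iL_i^\top=L_iL_j^{-1}$ sends $\O_0$ onto itself. Since $\O_0$ is compact and spans $V'$, the positive and negative powers of this map are bounded, and it must be the identity. Therefore $L_i$ is an isometry and $L_j=L_i$. This holds for every pair in $J$, which proves (ii).
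\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $X$ consist of $N$ independent points drawn from a density on a connected analytic submanifold $\man\subset\R^n$ of dimension $l$. The following holds almost surely.
\begin{itemize}[itemsep=1pt]
\item \textbf{Orthogonal case:} If $N\ge n+(l+1)^2$, every orthogonal orbit of dimension at most $l$ that contains $X$ contains $\man$.
\item \textbf{General case:} If $N\ge n(l+2)$, every orbit of dimension at most $l$ that contains $X$ contains $\man$.
\end{itemize}
In both cases there is at most one such orbit, namely the Zariski closure of $\man$.
\end{theorem}

\begin{proof}
An orbit of dimension at most $l$ that contains $\man$ contains $Y$, and equals $Y$ by irreducibility. So the last sentence follows from the others. Let $\O'=A\,Gv$ be an orbit of dimension at most $l$ containing $X$, written as in \eqref{eq:form}. Put $y_i=A^{-1}x_i$ and $\O_0=Gv=Gy_1$. The set $\O_0$ is defined over $k_0(y_1)$ and contains every $y_i$. Therefore, for every $q$,
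\begin{equation}\label{eq:labels}
\td(y_1,\dots,y_q/k_0)\le n+(q-1)l .
\end{equation}

\smallskip\noindent\underline{General case.}
Let $q=\dim V$. The points $x_1,\dots,x_q$ form a basis of $V$. We have $N-q>n+(q-1)l$. By Equation \eqref{eq:labels} and Lemma \ref{lem:select}, some $x_j$ with $j>q$ is generic over $F=k(x_1,\dots,x_q,y_1,\dots,y_q)$. The restriction of $A^{-1}$ to $V$ is defined over $F$, hence so is the algebraic set
\[
\O'\cap V=\{x\in V\mid A^{-1}x\in\O_0\}.
\]
It contains $x_j$, so it contains $Y$.

\smallskip\noindent\underline{Orthogonal case: the shape.}
Now $A\in\Ort(n)$, so the $x_i$ and the $y_i$ have the same Gram matrix. Apply Lemma \ref{lem:select} to $x_{s+1},\dots,x_N$, over the field $k(x_1,\dots,x_s)$, with $t=(y_1,\dots,y_s)$. It gives a set $J$ as in Lemma \ref{lem:two}, with
\[
|J|\ge N-s-n-(s-1)l .
\]
If $s=l+1$, then $|J|\ge l\ge1$, which contradicts Lemma \ref{lem:two}(i). Hence $s=m=l$ and $|J|\ge2l+1$. By Lemma \ref{lem:two}(ii), $Y$ is congruent to $\O_0$. So $Y$ is itself an orthogonal orbit, and $\O'=UY$ for some $U\in\Ort(n)$.

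\smallskip\noindent\underline{Orthogonal case: the position.}
We repeat the argument with $Y$ in the role of $\O_0$ and with the labels $y_i'=U^{-1}x_i\in Y$. Since $Y$ is defined over $k$, we now have $\td(y'_1,\dots,y'_l/k)\le l^2$. Lemma \ref{lem:select} gives a set $J$ with $|J|\ge N-l-l^2>n$. Lemma \ref{lem:two} then gives an isometry $L$ with $LY=Y$ and $Lx_j=U^{-1}x_j$ for all $j\in J$. These generic points span $V$. Thus $UL$ is the identity on $V$, and $\O'=UY=ULY=Y$.
\end{proof}

\subsection{The threshold of a given orbit}

The term $l^2$ in Theorem \ref{th:main} is needed only for special orbits, which we now identify. Let $\O$ be an orthogonal orbit of dimension $l$. For a group $H$, write $H_\O=\{h\in H\mid h\O=\O\}$. We define
\begin{equation}\label{eq:tau}
\tau(\O)=\max_{H,P}\ \frac{\dim H-\dim H_\O}{\dim P-l},
\end{equation}
where $H$ ranges over the closed connected subgroups of $\SO(n)$ and $P$ over the orbits of $H$ that strictly contain $\O$. We put $\tau(\O)=0$ if there is no such pair. The numerator counts the motions of $\O$ inside $P$. The denominator counts the conditions that one point of $P$ imposes on them.

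To analyze the locus estimator, let $\O_1$ be the true orbit, defined over a field $k$. Let $R\in\SO(n)$ be generic over $k$, and put $\O=R\O_1$. In this subsection, a \emph{sample} is a tuple $\bx\in\O^N$ that is generic over $k(R)$. Equivalently, $(R,R^{-1}\bx)$ is generic in $\SO(n)\times\O_1^N$ over $k$. The rotated data almost surely form a sample.

Let $P(\bx)$ be the smallest algebraic set defined over $k_0(\bx)$ that contains $\O$. Whenever $(\bx,x)$ is a sample, we have
\[
P(\bx)=\loc(x/k_0(\bx)),
\]
because an algebraic set defined over $k_0(\bx)$ contains $x$ if and only if it contains $\O$. So $P(\bx)$ is irreducible. Its dimension $d_N$ depends only on $N$ and $\O_1$, since all generic points of $\SO(n)\times\O_1^{N+1}$ satisfy the same polynomial relations over $k$.

The set $P(\bx)$ can only shrink when a point is added. For $N\ge1$ it lies in the sphere of radius $\|x_1\|$, so $l\le d_N\le n-1$. The locus estimator succeeds with $N+1$ points as soon as $d_N=l$. It remains to understand when the sequence $d_N$ can stall.

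\begin{lemma}\label{lem:plateau}
Suppose that $N\ge1$ and $d_N=d_{N+1}$. Then $P=P(\bx)$ is the same for all samples $\bx$ of size $N$. It is preserved by every rotation that preserves $\O$. Moreover, it is an orbit of the identity component $H$ of its stabilizer in $\SO(n)$.
\end{lemma}

\begin{proof}
\noindent\underline{Independence of the sample.}
If $(\bx,x)$ is a sample, then $P(\bx,x)\subset P(\bx)$. These sets are irreducible of the same dimension, hence equal. So $P(\bx)$ does not change when one point is replaced by a new generic point. Given two samples, choose a third one that is generic over both, and pass to it from each of them one point at a time.

\smallskip\noindent\underline{Invariance.}
Let $(\bx,x)$ be a sample of size $N+1$, and let $Q\in\SO(n)$ be generic over $k(R,\bx,x)$. We claim that
\begin{equation}\label{eq:equiv}
\loc(Qx/k_0(Q\bx))=QP .
\end{equation}
Adjoining $Q$ does not change the transcendence degree of $x$ over $k_0(\bx)$. Hence $\loc(x/k_0(\bx,Q))=P$, and so $\loc(Qx/k_0(Q\bx,Q))=QP$. This set is contained in the left-hand side of \eqref{eq:equiv}. The left-hand side is irreducible, and it has dimension $d_N$ because $(QR,R^{-1}\bx,R^{-1}x)$ is generic over $k$. This proves the claim.

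Now let $g\in\SO(n)$ preserve $\O$. Choose $(\bx,x)$ generic over $k(R,g)$, and then $Q$ generic over $k(R,g,\bx,x)$. Equation \eqref{eq:equiv} applies to the triple $(Q,g\bx,gx)$ and to the triple $(Qg,\bx,x)$, with the same left-hand side. Therefore $QP=QgP$, that is, $gP=P$.

\smallskip\noindent\underline{Transitivity.}
By invariance, $H$ contains a connected group that is transitive on $\O$. So $\O\subset Hx_1\subset P$. The algebraic set $Hx_1$ is defined over $k_0(\bx)$, because $P$ and $x_1$ are. By minimality of $P$, we get $P=Hx_1$.
\end{proof}

\begin{lemma}\label{lem:count}
If $N\ge1$ and $d_N=d_{N+1}>l$, then $N\le\tau(\O)$.
\end{lemma}

\begin{proof}
Let $P$ and $H$ be as in Lemma \ref{lem:plateau}, and put $d=\dim P$. Let $G$ be the identity component of $H_\O$, which is transitive on $\O$. We identify the Lie algebras $\g\subset\h$ with their orthogonal projection matrices, so that they are tuples of real numbers.

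Take a sample $\bx=(x_1,\dots,x_{N+1})$. Any $N$ of its points define $P$, so $\h$ is algebraic over the field they generate. The remaining point has transcendence degree $d$ over this field. By additivity,
\begin{equation}\label{eq:below}
\td(\bx/k_0(\h))\ge(N+1)d .
\end{equation}

Consider the set of subalgebras of $\h$ that are $\Ort(n)$-conjugate to $\g$. It is semialgebraic and defined over $k_0(\h)$, since $G$ is conjugate to a member of $\mathcal G$. It is a countable union of $H$-conjugacy classes, each of dimension at most $\dim H-\dim G$. Hence $\td(\g/k_0(\h))\le\dim H-\dim G$.

Next, $x_1$ has transcendence degree at most $n$, but we need a sharper bound. Let $p$ be the lexicographically smallest point of the compact set $P$. Like $\h$, it is algebraic over any $N$ points of $\bx$. So Equation \eqref{eq:below} also holds over $F=k_0(\h,p)$. The group $H$ is defined over $k_0(\h)$, being the conjugate of a member of $\mathcal G$ that has Lie algebra $\h$. Thus $P=Hp$ is defined over $F$, and $\td(x_1/F)\le d$. Likewise $\O=Gx_1$ is defined over $F(\g,x_1)$. Adding up,
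\[
(N+1)d\le\td(\bx/F)\le(\dim H-\dim G)+d+Nl .
\]
That is, $N(d-l)\le\dim H-\dim H_\O$.
\end{proof}

\begin{theorem}\label{th:tau}
Let $\O$ be an orthogonal orbit of positive dimension, sampled from any density. If $N\ge\tau(\O)+n$, the locus estimator returns $\O$ almost surely. If $N<\tau(\O)$, then for every estimator there is a rotated copy of $\O$ on whose uniform samples it fails almost surely.
\end{theorem}

\begin{proof}
Put $N_0=\lfloor\tau(\O)\rfloor+1$. By Lemma \ref{lem:count}, from the index $N_0$ on, the sequence $d_N$ decreases strictly until it reaches $l$. Since $d_{N_0}\le n-1$, it equals $l$ at the index $N_0+n-1-l\le\tau(\O)+n-1$. The estimator uses one more point. The second statement is Proposition \ref{prop:lower}(i).
\end{proof}

\begin{remark}
Suppose that $\O$ spans $\R^n$ and is not a sphere. Taking $H=\SO(n)$ in \eqref{eq:tau} gives
\[
\tau(\O)\ge\frac{n(n-1)-l(l+1)}{2(n-1-l)}=\frac{n+l}{2}.
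\]
So the threshold lies between $\tau(\O)$ and $3\tau(\O)$. A single estimator, which is told neither the group nor the dimension, is therefore optimal within a factor of three on all such orbits at once.
\end{remark}

\subsection{Robustness to noise}

We turn to the estimator of Section \ref{sec:steps}. Let $\O$ be an orbit in the unit ball, not necessarily orthogonal, of dimension at most $l$ and weights at most $\omega$. The points are now drawn independently from any probability measure $\nu$ with $\W_2(\nu,\mu_\O)\le\eta$.

\begin{lemma}\label{lem:compress}
Put $\Lambda=\log(2n)\log(2n\omega/\eta)$. The number $K$ of candidates satisfies $\log K\le Cnl\Lambda$. With probability at least $0.98$, one of them satisfies $\W_1(\mu_a,\mu_\O)\le24\eta$.
\end{lemma}

\begin{proof}
The count follows from Lemma \ref{lem:catalogue}(i) and (ii). By Equation \eqref{eq:white} and Lemma \ref{lem:catalogue}(iii), we can write $\O=A\,Gv$ with $\|A\|\le\sqrt n$, where $Gv'\in\mathcal S$ lies in $\R^{n'}$ and $\|v-v'\|\le\epsilon$. Couple each $x_i$ with a Haar-random $g_i\in G$, independently over $i$, so that $\E\|x_i-Ag_iv\|^2\le\eta^2$. Let $y_i$ be a point of the net within $\epsilon$ of $g_iv'$.

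The vectors $g_iv'$ have norm one and second moment $I/n'$. By the matrix Chernoff inequality \cite[Th.~1.1]{Tropp}, the empirical second moment of the first $N_1$ of them dominates $I/(2n')$, except with probability at most $ne^{-N_1/(8n)}\le0.01$. In that case
\begin{equation}\label{eq:design}
\frac1{N_1}\sum_{i\le N_1}y_iy_i^\top\succeq\Big(\frac1{2n'}-2\epsilon\Big)I\succeq\frac{I}{4n'} .
\end{equation}
By Markov's inequality, with probability at least $0.99$ the residuals $x_i-Ay_i$, $i\le N_1$, have root mean square at most $10\eta+2\sqrt n\,\epsilon\le11\eta$.

Let $\widehat A$ be the least squares solution for these labels. The tuple $((\widehat A-A)y_i)_i$ is an orthogonal projection of the tuple of residuals. With Equation \eqref{eq:design}, this gives $\|\widehat A-A\|^2/n'\le(22\eta)^2$. The left-hand side equals $\E\|(\widehat A-A)gv'\|^2$ for Haar-random $g$. The perturbation of $\widehat A$ and the replacement of $v'$ by $v$ each add at most $\eta$.
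\end{proof}

Let $\sigma$ be the smallest constant such that $\E e^{\lambda(f-\E f)}\le e^{\lambda^2\sigma^2/2}$ under $\mu_\O$, for all real $\lambda$ and all $f$ that are $1$-Lipschitz for the truncated metric. Hoeffding's lemma gives $\sigma\le\min(r/2,1)$. The estimator does not need to know $\sigma$.

\begin{theorem}\label{th:noise}
In this setting, if $N\ge2N_1$, then with probability at least $0.9$ the output $\widehat\O$ is an orbit of dimension at most $l$ such that
\[
\W^r(\mu_{\widehat\O},\mu_\O)\le C\eta+C\sigma\sqrt{\frac{nl\Lambda}{N}} .
\]
\end{theorem}

\begin{proof}
Condition on the first $N_1$ points, and let $\mu_a$ be the candidate given by Lemma \ref{lem:compress}. The functions $f_{bc}$ are then fixed. Couple the remaining points with independent points of law $\mu_\O$. With probability at least $0.99$, their average displacement is at most $10\eta$. By the definition of $\sigma$ and a union bound, outside a further event of probability $0.01$,
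\[
\Delta:=\max_{b,c}\Big|\int f_{bc}\,d(\mu_a-\mu')\Big|\le34\eta+C\sigma\sqrt{\frac{\log 2K}{N}} .
\]
The selected index $\hat a$ has a criterion at most $\Delta$. Testing with $f_{\hat aa}$ gives $\W^r(\mu_{\hat a},\mu_a)\le2\Delta$. We conclude with the triangle inequality and $\W^r\le\W_1$.
\end{proof}

\begin{remark}
With $r$ a large constant multiple of $\eta$, the theorem says that $Cnl\Lambda$ points suffice to match $99\%$ of the mass within distance $C\eta$. With $r=\infty$, it gives the rate $\sqrt{nl\Lambda/N}$ in $\W_1$. For a fixed group such as $\SO(3)$, the sample size is nearly linear in $n$, whatever the representation. The same is true for high-dimensional orbits on which measure concentrates. For instance, Stiefel manifolds and $\SO(p)$, rescaled to the unit sphere, have $\sigma^2\le C/l$ \cite[Ch.~5]{Meckes}, so the rate in $\W_1$ becomes $\sqrt{n\Lambda/N}$.
\end{remark}

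\section{Lower bounds}\label{sec:lower}

\subsection{Exact data}

\begin{lemma}\label{lem:obstruction}
Let $\O_\theta=A_\theta\O$ be pairwise distinct orbits of dimension $l$, where $\theta$ ranges over an analytic manifold $\Theta$ and $A_\theta\in\GL_n(\R)$ can locally be chosen analytic in $\theta$. Suppose that they all lie in a submanifold $P$ of dimension $d$, and that $N(d-l)<\dim\Theta$. Then, for almost every $\theta$, a given estimator fails almost surely on $N$ uniform points of $\O_\theta$.
\end{lemma}

\begin{proof}
We may fix the internal randomness of the estimator and work locally in $\theta$. The analytic map $(\theta,y_1,\dots,y_N)\mapsto(A_\theta y_i)_i$ goes from a manifold of dimension $\dim\Theta+Nl$ into $P^N$, whose dimension is smaller. Outside a null set its rank is locally constant, so its fibers are locally manifolds of positive dimension. The set on which the estimator succeeds meets each fiber at most once, because the output determines $\theta$. It is null by Fubini's theorem.
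\end{proof}

For $2\le l\le n-2$, we will use the following family. Put $q=\lfloor(n-l)/2\rfloor$ and $k_j=2qj^2+j$. Define
\[
c(t)=q^{-1/2}\big(e^{ik_1t},\dots,e^{ik_qt}\big)\in\R^{2q}.
\]
For an $l\times2q$ matrix $B$, let
\begin{equation}\label{eq:shear}
\O_B=\Big\{\tfrac12\big(u+Bc(t),\,c(t)\big)\ \Big|\ u\in S^{l-1},\ t\in\R\Big\},
\end{equation}
with a zero coordinate added if $n-l$ is odd. These are distinct sheared copies of an orbit of $\SO(l)\times\SO(2)$. They have dimension $l$ and weights at most $n^3$.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $N<\tau(\O)$, every estimator fails almost surely on some rotated copy of $\O$.
\item For $2\le l\le n-2$, there is an orthogonal orbit of dimension $l$ with $\tau(\O)>l^2/4$.
\item If an orthogonal orbit of dimension $l$ spans $\R^n$, then any $n-l-2$ of its points lie on infinitely many of its rotated copies.
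\item For $2\le l\le n-2$ and $N<l(n-l-1)$, every estimator fails almost surely on some $\O_B$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), apply Lemma \ref{lem:obstruction} to $\Theta=H/H_\O$, where $(H,P)$ attains the maximum in \eqref{eq:tau}. For (ii), take $\O=S^a\times S^b$ with $a=\lfloor l/2\rfloor$ and $b=\lceil l/2\rceil$. It is a hypersurface of an orbit of $H=\SO(l+2)$, so $\tau(\O)\ge(a+1)(b+1)$. For (iii), the points are fixed by a copy of $\SO(l+2)$, whose dimension exceeds that of the stabilizer of the orbit. For (iv), the orbits $\O_B$ depend on $2ql\ge l(n-l-1)$ parameters, and they all lie in the $(l+1)$-dimensional manifold $\R^l\times\frac12c(\R)$. So Lemma \ref{lem:obstruction} applies.
\end{proof}

\subsection{Noisy data and disconnected groups}

Suppose that $K$ probability measures all have density at most $D$ with respect to a common probability measure. If a procedure identifies each of them from $N$ points with probability at least $1/2$, then summing the probabilities of success gives
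\begin{equation}\label{eq:fano}
K\le2D^N .
\end{equation}

\begin{proposition}\label{prop:noise}
There is an absolute constant $\beta>0$ with the following property. Let $2\le l\le n-2$, $\omega=n^3$, $r=1/(48n^2)$ and $\eta\in(0,1]$. Suppose that an estimator achieves $\W^r\le\beta r$ with probability at least $1/2$ on every instance of Theorem \ref{th:noise}. Then
\[
N\ge\frac{l(n-l-1)-1}{\log_2(4/\eta)} .
\]
\end{proposition}

\begin{proof}
Put $\rho=1/(4n)$. Choose $2^{2ql}$ matrices $B$ of norm at most $\rho$, pairwise at least $\rho/2$ apart. The orbits \eqref{eq:shear} then lie in the unit ball. We write their points as $x=(x',x'')\in\R^l\times\R^{2q}$.

\smallskip\noindent\underline{Separation.}
Let $B\ne B'$ be two of these matrices. The function $\|2x'-2B'x''\|-1$ is $3$-Lipschitz and vanishes on $\O_{B'}$. At the point of $\O_B$ with parameters $(u,t)$, it is at least
\[
Z=\langle u,(B-B')c(t)\rangle .
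\]
The variable $Z$ is symmetric, and $\E Z^2=\|B-B'\|^2/(2ql)\ge1/(64n^4)$. The sums $k_i+k_j$ with $i\le j$ are distinct. Hence every real linear form $f$ in $c(t)$ satisfies $\E f^4\le8(\E f^2)^2$, and it follows that $\E Z^4\le24(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z\ge1/(16n^2)=3r$ with probability at least an absolute constant, which we call $3\beta$. So $\W^r(\mu_{\O_B},\mu_{\O_{B'}})\ge3\beta r$, and the estimator identifies $B$.

\smallskip\noindent\underline{Information.}
Let $\nu_B$ be obtained from $\mu_{\O_B}$ by rounding $\|x'\|$ up to a multiple of $\eta$. This moves each point by at most $\eta$. The law of $x''$ does not depend on $B$. Given $x''$, the direction of $x'$ has density at most $(1+\rho)^l/(1-\rho)\le2$ on the sphere. The rounded radius takes at most $2/\eta$ values. So Equation \eqref{eq:fano} applies with $K=2^{2ql}$ and $D=4/\eta$.
\end{proof}

Take $l\le n/2$ and let $\eta$ be a small constant multiple of $r$. Proposition \ref{prop:noise} then requires order $nl/\log n$ points, while Theorem \ref{th:noise} reaches the same accuracy with order $nl\log^2n$ points.

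All our upper bounds assume that the group is connected. Without this assumption, the dimension of the orbit no longer controls the sample size, even at a fixed accuracy and without noise.

\begin{proposition}\label{prop:finite}
For infinitely many $n$, the following holds. An estimator that recovers the uniform measure of every orbit of every finite subgroup of $\Ort(n)$ in the unit sphere, within $1/3$ in $\W_1$ and with probability at least $1/2$, needs at least $n^2/C$ points.
\end{proposition}

\begin{proof}
Over $\mathbb F=\mathbb F_{49}$ there are curves of unbounded genus $g$ with $(6+o(1))g$ rational points \cite{TVZ}. Set one point $p$ aside, and evaluate at the $t$ others the functions whose only pole is at $p$, of order at most $t/3$ and $2t/3$ respectively. This gives linear codes $\mathcal A,\mathcal C\subset\mathbb F^t$. For large $t$, both have minimum distance at least $t/3$, and $\dim\mathcal A\ge t/7$ by the Riemann--Roch theorem. Moreover $a*b\in\mathcal C$ for all $a,b\in\mathcal A$, where $*$ is the coordinatewise product.

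Choose a set $I$ of coordinates onto which $\mathcal A$ projects bijectively, and put $\chi(w)=\sum_{i\in I}w_i$. The bilinear form $\chi(a*b)$ on $\mathcal A$ is nondegenerate. For each quadratic form $Q$ on $\mathcal A$, let
\[
\Omega_Q=\{(a,w)\in\mathcal A\times\mathcal C\mid\chi(w)=Q(a)\}.
\]
Embed $\mathcal A\times\mathcal C$ in the unit sphere of $\R^n$, with $n=49^2t$, by $(a,w)\mapsto t^{-1/2}\sum_ie_{i,a_i,w_i}$. Distinct points are at distance at least $\sqrt{2/3}$.

We claim that $\Omega_Q$ is an orbit of a finite group. Given $(\alpha,\gamma)\in\Omega_Q$, choose $b\in\mathcal A$ such that $\chi(b*a)=Q(a+\alpha)-Q(a)-Q(\alpha)$ for all $a\in\mathcal A$. The map
\[
(a,w)\longmapsto(a+\alpha,\ w+b*a+\gamma)
\]
preserves $\Omega_Q$ and sends $(0,0)$ to $(\alpha,\gamma)$. It acts on each pair $(a_i,w_i)$ separately, so it is induced by a permutation of the coordinates of $\R^n$. This proves the claim.

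Two distinct quadratic forms differ on at least $47/49$ of $\mathcal A$. The corresponding uniform measures are therefore at distance at least $\frac{47}{49}\sqrt{2/3}>\frac23$ in $\W_1$, and the estimator identifies $Q$. Each of these measures has density at most $49$ with respect to the uniform measure on $\mathcal A\times\mathcal C$. There are at least $49^{t^2/98}$ quadratic forms. Equation \eqref{eq:fano} gives $N\ge t^2/98-1$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Testing the linear orbit hypothesis}

Consider the hypothesis that a connected analytic manifold of dimension $l$ is an open piece of an orbit. If it holds, the interpolation estimator never rejects. If it fails, Theorem \ref{th:main} shows that the estimator rejects almost surely from $n(l+2)$ points. For exact data this is a test whose two error probabilities are both zero. It needs no list of groups, no bound on the weights and no uniformity of the sample.

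When the test accepts, it returns the whole orbit, even if the data cover only a small part of it. The orbit in turn determines its symmetry group and the representation of that group on its span. For example, $18$ exact random points of an analytic curve in $\R^6$, such as one of the three-body trajectories of \cite[Sec.~6.3]{ET}, determine whether it is a linear orbit.

\subsection{Representation type of a torus}

Locating an orbit that spans $\R^n$ takes about $n$ points. Its shape can be much cheaper.

\begin{proposition}
Let $\O\subset\R^n$ be a normalized orbit of a torus, of dimension $l$, and draw $l^2+l+2$ points from any density on it. Almost surely, every normalized torus orbit in $\R^n$ of dimension at most $l$ through these points is congruent to $\O$. In particular, the two representations are orbit-equivalent in the sense of \cite{ET}.
\end{proposition}

\begin{proof}
A spanning orbit of a torus involves each real irreducible representation at most once, and normalization fixes the norm of each component. So normalized torus orbits fall into countably many congruence classes. Enlarge $k$ so that a representative of each class is defined over it.

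A competitor has the form $U\O_0$, with $U\in\Ort(n)$ and $\O_0$ one of these representatives. Here $m=s=l$, and the labels $U^{-1}x_1,\dots,U^{-1}x_l$ have transcendence degree at most $l^2$ over $k$. Lemma \ref{lem:select} leaves two generic points among the other $l^2+2$, and Lemma \ref{lem:two} gives the congruence. Finally, the acting torus is the identity component of the stabilizer of the orbit, since the orbit is a flat torus and spans $\R^n$. Congruent orbits thus have conjugate Lie algebras.
\end{proof}

\section{Conclusion}

An unknown connected symmetry is statistically cheap. In the linear model it costs about $nl$ points, with or without noise. In the orthogonal model with exact data it costs $n+O(l^2)$ points, and the only obstruction to a linear sample size is the presence of a slightly larger and much more symmetric orbit. In particular, there is no need to sample densely enough to estimate tangent spaces.

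Two questions remain open. The first is computational: our noisy estimator examines exponentially many candidates, and we do not know whether these sample sizes can be reached in polynomial time, even for $\SO(3)$. The second concerns recovery in $\W_1$ at a fixed accuracy. Theorem \ref{th:noise} gives a nearly linear sample size for orbits that have small dimension or strong concentration, whereas Proposition \ref{prop:finite} rules this out for finite groups. We do not know whether it holds for every connected group.

\end{document}
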